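# Asymptotic Sufficiency of the First k Moments of Sample Eigenvalues for High-dimensional Normal Data

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper studies how much information is lost when the eigenvalues of a sample covariance matrix are replaced by their first $k$ moments. The data are $n\le p$ normal vectors of dimension $p$, and the largest population eigenvalue is at most a fixed multiple of the average one. Over this whole class, the loss in Le Cam's sense is at most $p(Cn/p)^{(k+1)/2}+2e^{-n}$ for $k\le p^{1/25}$. For fixed $k$ and $n\to\infty$, it vanishes if and only if $n^{k+1}/p^{k-1}\to0$. Thus the four moments used in tests of sphericity and identity are asymptotically sufficient exactly when $n=o(p^{3/5})$. If $p/n$ tends to a large constant $c$, the number of moments needed is $2\log p/\log c$, up to a factor that approaches one as $c$ grows.

**Keywords:** Asymptotic sufficiency; High-dimensional covariance matrix; Spectral moments; Le Cam deficiency; Wishart distribution.

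## 1. Introduction

When the dimension exceeds the sample size, inference on the spectrum of a covariance matrix is often based on a few traces. They are easy to compute and remain meaningful when the sample covariance matrix is singular. However, they replace $n$ eigenvalues by a handful of numbers, and one would like to know what is discarded.

Let $X_1,\ldots,X_n$ be independent $N_p(0,\Sigma)$ vectors, and put $S_n=\frac1n\sum_iX_iX_i'$ and $\hat\beta_j=\mathrm{tr}(S_n^j)/p$. We consider two questions.

1) When do $\hat\beta_1,\ldots,\hat\beta_4$ carry all the information in the eigenvalues of $S_n$?

2) When they do not, how many moments are needed?

Srivastava (2005) tested sphericity and identity with two moments, and Fisher et al. (2010) and Fisher (2012) used four. Yuan et al. (2021) studied the joint null distribution of these four moments for general populations and formed new tests from them. The power gains they report motivate our questions.

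The likelihood results closest to these questions concern a neighborhood of a spherical matrix. Onatski et al. (2013, 2014) showed that the log likelihood ratio for finitely many weak spikes is asymptotically a linear spectral statistic. Hansen et al. (2026) showed that a quadratic statistic plays this role for dense local alternatives. For general spectra, Dobriban (2017) found the best spike tests within the class of linear spectral statistics.

A second line of work approximates the Gram matrix of the observations in total variation. For $\Sigma=I_p$ it is asymptotically Gaussian when $n^3/p\to0$ (Jiang and Li (2015); Bubeck et al. (2016)). Brennan et al. (2024) found the corresponding threshold for its off-diagonal part with general $\Sigma$. Chételat and Wells (2019) gave further approximations, for $\Sigma=I_p$, in each range $n^{k+1}/p^{k-1}\to0$. The same exponents occur in Kong and Valiant (2017), where estimating $\mathrm{tr}\,\Sigma^{k+1}/p$ takes about $p^{(k-1)/(k+1)}$ observations. These results do not show that the lower sample moments are sufficient when the spectrum is unknown.

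We prove this sufficiency, with a finite-sample bound that holds over all spectra whose largest eigenvalue is at most a fixed multiple of their average. The bound allows $k$ to grow, and so it reaches the regime $p/n\to c$ for large $c$. Lower bounds show that the resulting number of moments is sharp. The main idea is to join any two sample spectra with the same first $k$ moments by changing only a few eigenvalues at a time. Each change involves a spherical integral of small rank, which can be controlled in a complex neighborhood.

Section 2 gives the assumptions and three lemmas. Section 3 states the main results, Section 4 illustrates them, and Section 5 concludes. The proofs are collected in the appendices.

## 2. The eigenvalue density and the sample moments

**Assumption 1:** The vectors $X_1,\ldots,X_n$ are independent $N_p(0,\Sigma)$, and $n\le p$.

**Assumption 2:** For a fixed $b>1$, the matrix $\Sigma$ belongs to
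$$\mathcal S_b=\{\Sigma\text{ positive definite}:\ \|\Sigma\|\le b\,\mathrm{tr}\,\Sigma/p\}.$$

The scale of $\Sigma$ is arbitrary, and its smallest eigenvalue may be arbitrarily close to zero. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms. The letter $C$ denotes constants that depend only on $b$ and may change from line to line.

Let $W=(X_i'X_j)_{i,j\le n}$ be the Gram matrix, with eigenvalues $w_1\le\cdots\le w_n$. These are the nonzero eigenvalues of $nS_n$. Let $f_{n,\Sigma}(w)$ be the Lebesgue density of $W$ evaluated at $\mathrm{diag}(w)$. It is a symmetric function of $w$. The first lemma concerns this density for a small number $r$ of observations.

**Lemma 2.1:** *There are $\eta\in(0,1)$ and $m_0$, depending only on $b$, with the following property. Let $m\ge m_0$ and $r\le m^{1/20}$, and let $\Gamma$ be an $m\times m$ positive definite matrix with $\mathrm{tr}\,\Gamma=m$ and $\|\Gamma\|\le2b$. Then*
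$$u\longmapsto\log f_{r,\Gamma}(mu_1,\ldots,mu_r)-\log f_{r,\Gamma}(m,\ldots,m)$$
*extends to a symmetric analytic function on $\{u\in\mathbb C^r:\max_j|u_j-1|<\eta\}$, bounded in modulus by $Cmr$.*

The proof starts from the Gaussian representation of spherical integrals used by Guionnet and Maïda (2005) and Onatski et al. (2014). Obtaining approximations from a zero-free region is a familiar idea for partition functions (Barvinok (2016)).

Next, take $r$ coordinates of a vector in $[-1,1]^n$, and let $Q$ be the monic polynomial with these roots. Fix a sign $\sigma$ and suppose that all roots of $Q-\sigma t$ lie in $[-1,1]$ for $0\le t\le\tau$. Replacing the $r$ coordinates by the roots of $Q-\sigma\tau$ will be called a *move of order $r$ and size $\tau$*. By Newton's identities, it preserves the power sums of degree below $r$ and adds $\sigma r\tau$ to the one of degree $r$.

**Lemma 2.2:** *Let $y,y'\in[-1,1]^n$ have nondecreasing coordinates, and put $d_j=\sum_i(y_i')^j-\sum_iy_i^j$. Suppose that $d_1=\cdots=d_k=0$, and let $s>k$ be an integer. Then $y$ can be changed into $y'$ by finitely many moves of orders $k+1,\ldots,s$, such that the total size $\tau_r$ of the moves of order $r$ satisfies*
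$$\tau_s\le2n,\qquad \tau_r\le2^r\max_{j\le r}|d_j|\quad(k<r<s).$$

The connectedness of level sets of power sums goes back to Arnold (1986) and Kostov (1989). Lemma 2.2 is a quantitative form in which each step alters at most $s$ coordinates.

Finally, with the constant $L=L(b)\ge1$ fixed in Appendix A, define
$$Y=\frac{W-pI_n}{L\sqrt{np}},\qquad F_j=\mathrm{tr}\,Y^j,\qquad F^{(k)}=(F_1,\ldots,F_k).$$
The vector $F^{(k)}$ is an invertible affine function of $\hat\beta^{(k)}=(\hat\beta_1,\ldots,\hat\beta_k)$.

**Lemma 2.3:** *Under Assumptions 1–2, if $\mathrm{tr}\,\Sigma=p$, then for every $k\ge1$ and $v\in\mathbb R^k$ the total variation distance between the laws of $F^{(k)}$ and $F^{(k)}+v$ is at most $C^k(|v|+1/n)$.*

This lemma excludes the possibility that higher moments are encoded in the fine digits of the lower ones, which a central limit theorem cannot do. Its proof uses Gaussian integration by parts, in the manner of Nourdin and Poly (2013).

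## 3. Sufficiency of the moments

Let $P_\Sigma$ be the law of $w$ and $P_\Sigma^k$ the law of $\hat\beta^{(k)}$. Following Le Cam (1964), we measure the loss of information by the deficiency
$$\delta_k=\inf_K\ \sup_{\Sigma\in\mathcal S_b}\|KP^k_\Sigma-P_\Sigma\|_{\rm TV}.$$
Here $K$ runs over Markov kernels that do not depend on $\Sigma$, and total variation takes values in $[0,1]$. Clearly $\delta_k$ is nonincreasing in $k$. The first $k$ moments are *asymptotically sufficient* if $\delta_k\to0$.

### 3.1. *A finite-sample bound*

**Theorem 3.1:** *Under Assumptions 1–2, for $1\le k\le p^{1/25}$,*
$$\delta_k\le p\left(\frac{Cn}{p}\right)^{(k+1)/2}+2e^{-n}.\tag{1}$$

The kernel behind (1) is explicit. Take Lebesgue measure on the symmetric $n\times n$ matrices whose eigenvalues lie within a relative distance $\frac L2\sqrt{n/p}$ of their positive mean. Condition on the observed traces of the first $k$ powers, and report the eigenvalues.

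### 3.2. *A fixed number of moments*

**Theorem 3.2:** *Under Assumptions 1–2, let $k\ge1$ be fixed and $n\to\infty$. Then*
$$\delta_k\to0\quad\text{if and only if}\quad n^{k+1}/p^{k-1}\to0.$$
*Further, if $n^{k+1}/p^{k-1}\to\infty$, then $\delta_k\to1$.*

For $k=4$ the condition is $n=o(p^{3/5})$. The same conclusion holds for the unbiased estimators $\hat\alpha_1,\ldots,\hat\alpha_4$ used by Yuan et al. (2021), since they are in one-to-one correspondence with $\hat\beta^{(4)}$.

### 3.3. *A growing number of moments*

Theorem 3.2 shows that no fixed $k$ suffices when $n=p^{1-o(1)}$. For this range, put
$$k_*=\frac{2\log p}{\log(p/n)}.$$

**Theorem 3.3:** *For every $\xi\in(0,1)$ there is $c_0=c_0(b,\xi)$ such that the following holds under Assumptions 1–2. If $p\to\infty$, $p/n\ge c_0$ and $\log n/\log p\to1$, then*
$$\delta_k\to0\ \text{ for }k\ge(1+\xi)k_*,\qquad \delta_k\to1\ \text{ for }1\le k\le(1-\xi)k_*.$$
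*In particular, this applies when $p/n\to c>c_0$.*

**Remark 3.1:** A test invariant under $X_i\mapsto OX_i$, for orthogonal $O$, is a function of $W$, and the law of $W$ given $w$ does not depend on $\Sigma$. Hence some randomized test based on $\hat\beta^{(k)}$ matches its whole power function on $\mathcal S_b$ to within the bound (1). If the mean is unknown, all three theorems hold for the eigenvalues of the centered sample covariance matrix, with $n-1$ in place of $n$.

## 4. An illustration

Table 1 lists the ranges given by Theorem 3.2.

Table 1. Sample sizes for which the first $k$ moments are asymptotically sufficient

| $k$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
| $n$ | $o(p^{1/3})$ | $o(p^{1/2})$ | $o(p^{3/5})$ | $o(p^{2/3})$ | $o(p^{5/7})$ |

The leukemia data analyzed by Yuan et al. (2021) have $p=3571$ and $n=70$. The ratio $n^{k+1}/p^{k-1}$ is about $96$, $1.9$ and $0.037$ for $k=2,3,4$, so it first becomes small at four moments. This indicates orders of magnitude only. It ignores the constant in (1), and we do not claim that these data satisfy our assumptions.

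## 5. Concluding remarks

For normal data with $\Sigma\in\mathcal S_b$ and $n\to\infty$, four moments can replace the sample eigenvalues exactly when $n^5/p^3\to0$. When $p/n$ tends to a large constant, a logarithmic number is necessary and sufficient. The lower bounds use non-spherical matrices, so they concern inference on the whole spectrum and not the sphericity test alone. We have not determined how many moments are needed when $p/n$ tends to a constant below $c_0$, and we have not treated non-normal data.

## Appendix A. Preliminary results in RMT

Put $\varepsilon=\sqrt{n/p}$. We may take $\Sigma=\mathrm{diag}(\lambda_1,\ldots,\lambda_p)$ and $W=Z'\Sigma Z$, where $Z$ is a $p\times n$ standard normal matrix.

For independent vectors $X_j\sim N_p(0,\Sigma_j)$, the Gram matrix has a density that is continuous on the positive definite cone. By Theorem 2.1.14 of Muirhead (1982), its value at $\mathrm{diag}(w)$ is
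$$c_{n,p}\prod_{j=1}^n\Big\{(\det\Sigma_j)^{-1/2}w_j^{(p-n-1)/2}\Big\}\;E\exp\Big(-\frac12\sum_{j=1}^nw_jv_j'\Sigma_j^{-1}v_j\Big),\tag{A1}$$
where $(v_1,\ldots,v_n)$ is a uniformly distributed orthonormal frame in $\mathbb R^p$. The law $P_\Sigma$ has density $f_{n,\Sigma}$ with respect to a measure $\nu$ on ordered vectors that is a constant multiple of $\prod_{i<j}|w_i-w_j|\,dw$.

We use three standard facts about a standard normal vector $Z$.

(i) If $g$ is $\ell$-Lipschitz, then $P(|g-Eg|>t)\le2e^{-t^2/(2\ell^2)}$. For smooth $g$, $\mathrm{Var}\,g\le E|\nabla g|^2$.

(ii) For a vector field $V$ in the Gaussian Sobolev space, $\mathrm{div}^*V=\langle Z,V\rangle-\mathrm{div}\,V$ satisfies $E\langle\nabla g,V\rangle=E(g\,\mathrm{div}^*V)$ and $E(\mathrm{div}^*V)^2\le E|V|^2+E\|\nabla V\|_F^2$ (Nualart (2006), Section 1.3).

(iii) A polynomial $g(Z)$ with variance $v>0$ is within total variation distance $2\sqrt5\,v^{-1}(E|\nabla g|^4E\|\nabla^2g\|^4)^{1/4}$ of the normal law with the same mean and variance (Chatterjee (2009), Theorem 2.2).

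In the rest of this appendix, $\mathrm{tr}\,\Sigma=p$. For a unit vector $v$, the variable $v'Wv-p$ is distributed as $\sum_l\lambda_l(z_l^2-1)$. Bernstein's inequality and a net of $9^n$ points (Vershynin (2018), Sections 2.8 and 4.4) give a constant $L=L(b)\ge1$ such that
$$P(\|Y\|>x/8)\le2e^{-nx},\qquad x\ge1.\tag{A2}$$
Hence $N=1+\|Y\|$ satisfies $EN^q\le C^q$ for $1\le q\le n$.

We have $\|\Sigma Z\|^2\le b\|W\|\le CpN$. The derivative of $Y$ in a direction $H$ is $\dot Y=(Z'\Sigma H+H'\Sigma Z)/(L\sqrt{np})$, so $\|\dot Y\|_F\le C\sqrt{N/n}\,\|H\|_F$. Moreover,
$$\nabla F_j=\frac{2j\,\Sigma ZY^{j-1}}{L\sqrt{np}},\qquad \nabla^2F_j[H,H]=j\sum_{i=0}^{j-2}\mathrm{tr}(Y^i\dot YY^{j-2-i}\dot Y)+\frac{2j\,\mathrm{tr}(Y^{j-1}H'\Sigma H)}{L\sqrt{np}}.$$
The first quadratic form has rank at most $n^2$ and norm at most $Cj^2N^j/n$. The second has rank at most $np$ and norm at most $CjN^j/\sqrt{np}$. Therefore
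$$|\nabla F_j|+\|\nabla^2F_j\|_F+n\|\nabla^2F_j\|\le Cj^2N^j,\qquad \mathrm{Var}\,F_j\le C^j\quad(2j\le n).\tag{A3}$$

By Wick's formula, $E\,\mathrm{tr}(\Sigma ZZ')^j$ is a sum over pairings of terms $n^e\prod_i\mathrm{tr}\,\Sigma^{j_i}$ with $\sum_ij_i=j$. One of these terms is $n^j\mathrm{tr}\,\Sigma^j$. Thus, for $j\ge2$,
$$EF_j=\theta_j\,\mathrm{tr}\,\Sigma^j+\big(\text{a function of }n,p,\mathrm{tr}\,\Sigma,\ldots,\mathrm{tr}\,\Sigma^{j-1}\big),\qquad \theta_j\ge(\varepsilon/L)^j,\tag{A4}$$
where $\theta_j$ does not depend on $\Sigma$.

## Appendix B. Proof of Lemma 2.1

Let $\Gamma=\mathrm{diag}(\gamma_1,\ldots,\gamma_m)$, and consider the scalar equation
$$\frac1m\sum_{l=1}^m\frac{\gamma_l}{u+\mu\gamma_l}=1.$$
It holds at $(u,\mu)=(1,0)$, where the $\mu$-derivative of the left side is $-\sum\gamma_l^2/m\le-1$. The left side is analytic and bounded on $|u-1|\le1/4$, $|\mu|\le1/(8b)$. So there is an analytic solution $\mu(u)$ with $|\mu(u)|\le C|u-1|$, on a disc whose radius depends only on $b$. Put $\mu_j=\mu(u_j)$ and
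$$D_l=\mathrm{diag}\Big(\frac{\gamma_l}{u_j+\mu_j\gamma_l}\Big)_{j\le r}=\gamma_l(I+E_l).$$
Then $\|E_l\|\le C\eta$ and $\sum_l\gamma_lE_l=0$.

For real $u$, let $h$ be the density of the Gram matrix of $r$ independent centered normal vectors with precision matrices $u_j\Gamma^{-1}+\mu_jI$. Applying (A1) twice gives
$$f_{r,\Gamma}(mu)=h(mI_r)\prod_{j=1}^r\Big\{u_j^{(m-r-1)/2}e^{m\mu_j/2}\prod_l(u_j+\mu_j\gamma_l)^{-1/2}\Big\}.\tag{B1}$$
The product has an analytic logarithm bounded by $Cmr$. By Fourier inversion, justified by (B2) below, $h(mI_r)$ is a constant multiple of
$$J(u)=\int\phi(T)\,dT,\qquad \phi(T)=e^{-\mathrm im\,\mathrm{tr}T/2}\prod_l\det(I-\mathrm iD_lT)^{-1/2}.$$
The integral is over real symmetric $r\times r$ matrices, whose $d=r(r+1)/2$ coordinates we denote by $t_e$. We now study $J$ for complex $u$.

*A global bound.* Put $R_l=\mathrm i\gamma_lT(I-\mathrm i\gamma_lT)^{-1}$ and $R=\mathrm iT(I-\mathrm iT)^{-1}$. Then $\|R_l\|\le1$ and $I-\mathrm iD_lT=(I-E_lR_l)(I-\mathrm i\gamma_lT)$. If $\phi_0$ denotes $\phi$ at $u=(1,\ldots,1)$, the formula
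$$\phi(T)=\phi_0(T)\exp\Big\{-\frac12\sum_l\mathrm{tr}\log(I-E_lR_l)\Big\}$$
continues $\phi$ analytically in $u$.

Let $\psi=\log\det(I+T^2)$. At least $m/(4b)$ of the $\gamma_l$ are at least $1/2$, and $\log(1+t^2/4)\ge\frac14\log(1+t^2)$. Hence $|\phi_0|\le e^{-m\psi/(64b)}$.

At an eigenvalue $t$ of $T$, the matrix $R_l-\gamma_lR$ has an eigenvalue of modulus
$$\frac{|\gamma_l-1|\gamma_lt^2}{\sqrt{(1+\gamma_l^2t^2)(1+t^2)}}\le\frac{4b^2t^2}{1+t^2}.$$
So its nuclear norm is at most $4b^2\psi$. Similarly $\|R_l\|_F^2\le4b^2\psi$. Since $\sum_l\gamma_lE_l=0$, and $|\mathrm{tr}\log(I-A)+\mathrm{tr}A|\le\|A\|_F^2$ for $\|A\|\le1/2$,
$$\Big|\sum_l\mathrm{tr}\log(I-E_lR_l)\Big|\le\sum_l|\mathrm{tr}\,E_l(R_l-\gamma_lR)|+\sum_l\|E_lR_l\|_F^2\le C\eta m\psi.$$
For small $\eta$ we obtain
$$|\phi(T)|\le e^{-m\psi/(128b)}\le(1+\|T\|_F^2)^{-m/(128b)}.\tag{B2}$$
Thus $J$ is analytic. Put $\tau=m^{-2/5}$. Since $\int(1+\|T\|_F^2)^{-d}dT\le\pi^d$ and $d\le m^{1/10}$, the region outside the cube $\max_e|t_e|\le\tau$ contributes at most $e^{-m^{1/5}/C}$ for large $m$.

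*The central part.* For complex $t_e$ with $|t_e|\le\tau$, we have $m\|T\|_F^3\le mr^3\tau^3\le m^{-1/20}$. The linear term of $\log\phi$ vanishes because $\sum_lD_l=mI$. Hence
$$\phi(T)=\exp\Big(-m\sum_ea_et_e^2\Big)\{1+O(m^{-1/20})\},\qquad \sum_ea_et_e^2=\frac1{4m}\sum_l\mathrm{tr}(D_lT)^2.$$
Each $a_e$ is analytic in $u$, and equals $\{1+O(\eta)\}\sum_l\gamma_l^2/m$ times $1/4$ or $1/2$. For small $\eta$, therefore, $1/8\le|a_e|\le2b$ and $|\arg a_e|\le\pi/4$.

In each variable, use Cauchy's theorem to replace $[-\tau,\tau]$ by the diameter on which $a_et_e^2\ge0$, together with two short arcs of $|t_e|=\tau$. On the arcs, $\mathrm{Re}(a_et_e^2)\ge\tau^2/12$. So all terms involving an arc contribute at most $e^{-m^{1/5}/C}$ in total. On the product of the diameters the Gaussian factor is positive, and the integral is $\prod_e\{\pi/(ma_e)\}^{1/2}\{1+o(1)\}$. This product has modulus at least $(Cm)^{-d/2}$, which is much larger than $e^{-m^{1/5}/C}$. Consequently
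$$J(u)=\prod_e\Big(\frac{\pi}{ma_e}\Big)^{1/2}\{1+o(1)\}\qquad(m\to\infty),$$
uniformly in $u$, $r$ and $\Gamma$.

For $m\ge m_0$, the function $J$ thus has an analytic logarithm that varies by at most $Cr^2$. With (B1), this proves the extension and its bound. Symmetry follows from the identity theorem. ∎

## Appendix C. Proof of Lemma 2.2

Let $x$ be the current vector, initially $y$. For each $i$ with $x_i\ne y_i'$, let $J_i$ be the open interval between $x_i$ and $y_i'$, and let $\sigma_i$ be the sign of $y_i'-x_i$. Since $y$ and $y'$ are ordered, initially

$(*)$ if $i<j$ and $\sigma_i\ne\sigma_j$, then $J_i$ lies to the left of $J_j$.

Our moves will only shrink or remove intervals, without changing signs. So $(*)$ persists, and the number of runs of equal signs in $(\sigma_i)$ never increases.

*Construction of a move.* Let $r$ be the smaller of $s$ and the number of runs. Choose one index from each of $r$ consecutive runs, and label these indices $1,\ldots,r$ for the moment. Then $J_1,\ldots,J_r$ are disjoint and ordered, and their signs alternate.

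The polynomial $Q(z)=\prod_{l\le r}(z-x_l)$ has sign $(-1)^{r-l}\sigma_l=\sigma_r$ on every $J_l$. Because the signs alternate, no target $y_l'$ is a root of $Q$. Thus $\tau=\min_l|Q(y_l')|$ is positive.

For $0<t<\tau$, the intermediate value theorem gives a root of $Q-\sigma_rt$ in every $J_l$, and these are all its roots. Letting $t\uparrow\tau$ defines a move whose $l$th new coordinate lies in $\bar J_l$. One of the targets is a root of $Q-\sigma_r\tau$, so it is the new coordinate of some index $l$. It is then an endpoint of $J_l$ other than $x_l$, and hence equals $y_l'$. Each move therefore removes an interval, and at most $n$ moves lead to $y'$.

*The sizes.* Let $q$ be any monic polynomial of degree $r-1$. By Newton's identities, a move of order $r$ has size
$$\tau=\Big|\sum_l\int_{x_l}^{x_l^{\rm new}}q(z)\,dz\Big|.\tag{C1}$$
Different moves of one coordinate sweep disjoint intervals. Taking $q(z)=z^{s-1}$ gives $\tau_s\le\sum_i|y_i-y_i'|\le2n$.

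Now let $1\le r<s$, and consider the first time, if any, at which there are exactly $r$ runs. By $(*)$, there are $r-1$ points of $[-1,1]$ that separate the intervals of consecutive runs. Let $q$ be monic with these roots, and let $A$ be an antiderivative of $q$. The function $\sigma_iq$ has one and the same sign on all the $J_i$. All earlier moves had order greater than $r$, so they preserved $\sum_iA(x_i)$. Hence, by (C1),
$$\tau_r\le\sum_i\int_{J_i}|q|=\Big|\sum_iA(y_i')-\sum_iA(y_i)\Big|\le2^{r-1}\max_{j\le r}|d_j|.$$
The last step holds because the absolute values of the coefficients of $q$ sum to at most $2^{r-1}$. For $r\le k$ the right side is zero while the integrals are positive, so this case never occurs. ∎

## Appendix D. Proof of Lemma 2.3

We may assume $n\ge C_0^k$ for a large constant $C_0$, since otherwise the assertion is trivial.

*Step 1: a lower bound for the moment matrix.* Let $\pi$ be monic of degree $d$, with $1\le d\le k$. The entry $\pi(Y)_{uv}$ is a polynomial of degree $2d$ in $Z$, with top-degree part $(W^d)_{uv}/(L\sqrt{np})^d$.

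Choose distinct column indices $u=u_0,u_1,\ldots,u_d=v$ and distinct row indices $l_1,\ldots,l_d$. For fixed $u$ and $v$, the monomials $\prod_iZ_{l_iu_{i-1}}Z_{l_iu_i}$ are orthonormal. Each is a product of $2d$ distinct variables, so its inner product with $\pi(Y)_{uv}$ equals its coefficient, $\prod_i\lambda_{l_i}/(L\sqrt{np})^d$. Bessel's inequality and $\sum_l\lambda_l^2\ge p$ give
$$\frac1nE\,\mathrm{tr}\,\pi(Y)^2\ge\Big\{\frac{(n-d)(p-db^2)}{L^2np}\Big\}^d\ge(2L)^{-2d}.\tag{D1}$$
This also holds for $d=0$.

Let $\omega$ be the restriction to $[-1,1]$ of the expected spectral distribution of $Y$, and let $\pi_d$ be its monic orthogonal polynomials. Their roots lie in $[-1,1]$. So $|\pi_d(y)|\le(1+|y|)^d$, and the absolute values of their coefficients sum to at most $2^d$. By (A2), eigenvalues outside $[-1,1]$ contribute at most $C^ke^{-n}$ to (D1) for $\pi=\pi_d$. Thus $\int\pi_d^2\,d\omega\ge\frac12(2L)^{-2d}$.

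Expanding in the $\pi_d$, we see that a polynomial of degree at most $k$ with unit norm in $L^2(\omega)$ has coefficient norm at most $C^k$. The matrix $H=(n^{-1}\mathrm{tr}\,Y^{i+j})_{0\le i,j\le k}$ therefore satisfies $\lambda_{\min}(EH)\ge C^{-k}$. By (A3), $E\|H-EH\|_F^2\le C^k/n^2$. After enlarging $C$, we get $\lambda_{\min}(H)\ge C^{-k}$ outside an event of probability at most $C^k/n$.

*Step 2: the gradients.* Let $M=(\langle\nabla F_i,\nabla F_j\rangle)_{i,j\le k}$. For a unit vector $a$, put $q(y)=\sum_jja_jy^{j-1}$. Since $Z'\Sigma Z=p(I+L\varepsilon Y)$,
$$a'Ma=\frac{4\|\Sigma Zq(Y)\|_F^2}{L^2np}\ge\frac{4p}{L^2\|Z\|^2}\cdot\frac1n\big\|(I+L\varepsilon Y)q(Y)\big\|_F^2.$$
The polynomial $(1+L\varepsilon y)q(y)$ has degree at most $k$. Its coefficient norm is at least $C^{-k}$, as one sees by dividing by $1+L\varepsilon y$ as a power series. Also $P(\|Z\|>3\sqrt p)\le e^{-p/2}$. By Step 1, there is $\gamma\in[C^{-k},1]$ with $P\{\lambda_{\min}(M)<2\gamma\}\le C^k/n$.

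*Step 3: integration by parts.* Put
$$\chi=\min\{1,(\lambda_{\min}(M)/\gamma-1)_+\},\qquad V_j=\chi\sum_i(M^{-1})_{ji}\nabla F_i,$$
with $V_j=0$ where $\chi=0$. These fields are locally Lipschitz, and (A3) gives $|V_j|+\|\nabla V_j\|_F\le C^kN^{3k}$ almost everywhere. For smooth compactly supported $\varphi$, fact (ii) yields
$$\big|E\{\chi\,(\partial_j\varphi)(F^{(k)})\}\big|=\big|E\{\varphi(F^{(k)})\,\mathrm{div}^*V_j\}\big|\le C^k\sup|\varphi|.$$
Integrating along a segment shows that translation by $v$ changes the measure $E(\chi;F^{(k)}\in\cdot\,)$ by at most $C^k|v|$ in total variation. Since $E(1-\chi)\le C^k/n$, the lemma follows. ∎

## Appendix E. Proof of Theorem 3.1

We may assume that $\varepsilon$ is below a small constant depending on $b$, since otherwise (1) is trivial. In particular, $p$ is large and $L\varepsilon\le1$.

*Step 1: the kernel.* Let $\bar w$ be the mean of the $w_i$, and put
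$$\mathcal A=\{w:\ \bar w>0,\ \max_i|w_i/\bar w-1|\le L\varepsilon/2\}.$$
Let $K$ be the conditional law of $w$ given $\hat\beta^{(k)}$ under the finite measure $e^{-\bar w}1_{\mathcal A}\,\nu$. Since $\bar w$ is a function of $\hat\beta_1$, every finite measure of the form $\Pi=g(\hat\beta^{(k)})1_{\mathcal A}\,\nu$ has the same conditional law. Kernels contract the $L^1$ distance, so
$$\|KP_\Sigma^k-P_\Sigma\|_{\rm TV}\le\int|dP_\Sigma-d\Pi|.\tag{E1}$$
It remains to choose $g$, which may depend on $\Sigma$. The family of measures $\Pi$ is invariant under rescaling of $w$, so we may assume $\mathrm{tr}\,\Sigma=p$. Write $f=f_{n,\Sigma}$, $y_i=(w_i-p)/(L\sqrt{np})$ and $s=k+1+\lceil\log_2n\rceil$.

*Step 2: the effect of one move.* We claim that, for a constant $C_1$, a move of $y$ of order $r\le s$ and size $\tau$ changes $\log f$ by at most
$$p(C_1\varepsilon)^r\tau.\tag{E2}$$

By symmetry, let the move involve $y_1,\ldots,y_r$. In (A1), condition on $v_{r+1},\ldots,v_n$. The other $r$ vectors form a uniform frame in the orthogonal complement $U$, of dimension $m=p-n+r$. Let $\Sigma_U$ be the inverse of the compression of $\Sigma^{-1}$ to $U$. Since $m-r=p-n$, we obtain
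$$f(w)=\int f_{r,\Sigma_U}(w_1,\ldots,w_r)\,\Omega(dU),\tag{E3}$$
where the positive measure $\Omega$ does not depend on $w_1,\ldots,w_r$. It therefore suffices to prove (E2) for each integrand.

By Cauchy interlacing, $\|\Sigma_U\|\le b$ and $p-nb\le\mathrm{tr}\,\Sigma_U\le p$. Also $r\le s\le(p/2)^{1/20}\le m^{1/20}$. So Lemma 2.1 applies with
$$\Gamma=\frac{m\Sigma_U}{\mathrm{tr}\,\Sigma_U},\qquad u_i=\frac{p(1+L\varepsilon y_i)}{\mathrm{tr}\,\Sigma_U}.$$
Up to an additive constant, $\log f_{r,\Sigma_U}$ is thus a symmetric analytic function $G(y_1,\ldots,y_r)$, bounded by $Cpr$ on the polydisc $\max_i|y_i|<\varrho$. Here $\varrho=\eta/(4L\varepsilon)\ge2$.

Let $Q$ be monic of degree $r$ with roots in $[-1,1]$. For complex $t$ with $|t|<(\varrho-1)^r$, all roots of $Q-t$ have modulus below $\varrho$. The value of $G$ at these roots is continuous in $t$, and analytic except possibly at finitely many points. Hence it is analytic. By Cauchy's estimate, its derivative at $t=0$ has modulus at most
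$$Cpr(\varrho-1)^{-r}\le p(C_1\varepsilon)^r.$$
Applying this at each point of the move and integrating proves (E2).

*Step 3: comparison within a level set.* Let $\tilde y_i$ be the point of $[-1,1]$ nearest to $y_i$. Put
$$G_j(w)=\sum_i\tilde y_i^{\,j},\qquad D(w)=\sum_{j\ge1}2^{-j}|G_j(w)-EG_j|.$$
As a function of the singular value $\sqrt{w_i}$ of $\Sigma^{1/2}Z$, the term $\tilde y_i^{\,j}$ is $(Cj/\sqrt n)$-Lipschitz. The vector of singular values is 1-Lipschitz in the Frobenius norm. So, as in Guionnet and Zeitouni (2000), $G_j$ is a $Cj$-Lipschitz function of $Z$. Fact (i) and Minkowski's inequality give $(ED^q)^{1/q}\le C\sqrt q$ for $q\ge1$, and hence $Ee^D\le C$.

Let $\mathcal B=\mathcal A\cap\{|\bar w-p|\le L\varepsilon p/8\}$. This set is compact, and $y\in[-1,1]^n$ on it. It contains the event $\|Y\|\le1/8$, so $P_\Sigma(\mathcal B^c)\le2e^{-n}$.

Suppose that $w,w'\in\mathcal B$ have the same first $k$ moments. In Lemma 2.2 we have $\max_{j\le r}|d_j|\le2^r\{D(w)+D(w')\}$. Taking $4C_1\varepsilon\le1/2$, we get from (E2)
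$$\begin{aligned}|\log f(w)-\log f(w')|&\le2np(C_1\varepsilon)^s+\sum_{r>k}p(4C_1\varepsilon)^r\{D(w)+D(w')\}\\&\le\rho\{1+D(w)+D(w')\},\end{aligned}\tag{E4}$$
where $\rho=2p(4C_1\varepsilon)^{k+1}$. We may assume $\rho\le1$.

*Step 4: the choice of $g$.* Define
$$g(t)=\max\{f(w')e^{-\rho D(w')}:\ w'\in\mathcal B,\ \hat\beta^{(k)}(w')=t\},$$
with $g(t)=0$ if the set is empty. This function is bounded and upper semicontinuous. We have $g(\hat\beta^{(k)})=0$ on $\mathcal A\setminus\mathcal B$. On $\mathcal B$, the definition and (E4) give
$$e^{-\rho D}\le g(\hat\beta^{(k)})/f\le e^{\rho(1+D)}.$$
The right side of (E1) is therefore at most
$$P_\Sigma(\mathcal B^c)+E\{e^{\rho(1+D)}-1\}\le2e^{-n}+\rho Ee^{1+D}\le2e^{-n}+C\rho.$$
This proves (1). ∎

## Appendix F. Proof of Theorem 3.2

Since $(p\varepsilon^{k+1})^2=n^{k+1}/p^{k-1}$, sufficiency of the condition follows from Theorem 3.1. For the converse statements we first prove a bound that also allows $k$ to grow.

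*A family of spectra.* Let $h>k$, with $h^3\le p$ and $2h\le n$, and put $\vartheta=\min(1,b-1)/2$. For $j\ge2$ and $t_j\in[-1,1]$, form the block of $j$ numbers $1+\vartheta x$, where $x$ runs over the roots of $\mathsf T_j(x)=t_j$ and $\mathsf T_j$ is the Chebyshev polynomial. This is a classical way to match moments. The roots lie in $[-1,1]$ and sum to zero. The power sums of the block of degree below $j$ do not depend on $t_j$, and the one of degree $j$ is affine in $t_j$ with slope $j2^{1-j}\vartheta^j$.

For $t=(t_{k+1},\ldots,t_h)$, let the spectrum of $\Sigma_t$ consist of $\lfloor p/j^3\rfloor$ copies of block $j$ for each $k<j\le h$, completed by ones. Then $\Sigma_t\in\mathcal S_b$ and $\mathrm{tr}\,\Sigma_t=p$. By (A4), $EF^{(k)}$ does not depend on $t$. For $k<j\le h$, the mean $EF_j$ depends only on $t_{k+1},\ldots,t_j$, and it is affine in $t_j$ with slope
$$A_j\ge p(\varepsilon/C)^j.$$

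*Identification from all eigenvalues.* Fix $\zeta\in(0,1)$. Restrict $t_j$ to a grid of spacing $C_2^j/(A_j\sqrt\zeta)$, with $C_2$ large. Estimate $t_{k+1},\ldots,t_h$ in turn, each time choosing the grid value whose mean $EF_j$ is nearest to $F_j$. By (A3) and Chebyshev's inequality, the first error occurs at step $j$ with probability at most $2^{-j}\zeta$. So $t$ is recovered with probability at least $1-\zeta$. The grids can be chosen so that their product $\mathcal T$ has size
$$|\mathcal T|\ge\prod_{j=k+1}^h\sqrt\zeta\,p(\varepsilon/C_3)^j,\tag{F1}$$
where $C_3\ge1$ depends only on $b$.

*Identification from $k$ moments.* By (A3), there is one cube of side $C^k/\zeta$ that contains $F^{(k)}$ with probability at least $1-\zeta$ under every $t$. Add to $F^{(k)}$ independent noise, uniform on a centered cube of side $\zeta C^{-k}$. By Lemma 2.3, for $C$ large this changes its law by at most $\zeta+C^k/n$. The new law has density at most $(C^k/\zeta)^k$.

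Hence any randomized rule based on $F^{(k)}$ identifies $t$ with probability, averaged over $\mathcal T$, at most $2\zeta+C^k/n+(C^k/\zeta)^{2k}/|\mathcal T|$. One such rule is a kernel $K$ followed by the estimator above. Therefore
$$\delta_k\ge1-3\zeta-\frac{C^k}n-\frac{(C^k/\zeta)^{2k}}{|\mathcal T|}.\tag{F2}$$

If $k$ is fixed and $p\varepsilon^{k+1}\to\infty$, take $h=k+1$. Then $|\mathcal T|\to\infty$, and letting $\zeta\downarrow0$ gives $\delta_k\to1$.

*The boundary case.* Suppose that $\delta_k\to0$ while $p\varepsilon^{k+1}$ stays away from zero along a subsequence. Take $h=k+1$, so that $A_{k+1}\ge a$ for some constant $a>0$. Compare $t_{k+1}=0$ with $t_{k+1}=a/A_{k+1}$, and center $F^{(k+1)}$ at its mean under the first choice.

By (A3), both covariance matrices converge along a further subsequence. By (A3), fact (iii) and the Cramér–Wold device, the two laws converge weakly to normal laws $\mathcal N_0$ and $\mathcal N_1$, with means $0$ and $(0,\ldots,0,a)$.

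The convergence also holds in total variation. Indeed, it does so after convolution with $N(0,v^2I)$, by Scheffé's lemma. By Lemma 2.3, this convolution changes each law by at most $C^{k+1}(v+1/n)$. By lower semicontinuity, it changes each limit by at most $C^{k+1}v$. Letting $v\downarrow0$ proves the claim, and shows that $\mathcal N_0$ and $\mathcal N_1$ have densities.

The Hellinger affinity $\int\sqrt{dP\,dP'}$ is continuous in total variation and cannot decrease under a kernel. So $\delta_k\to0$ forces the affinity of $\mathcal N_0$ and $\mathcal N_1$ to be at least that of their marginals on the first $k$ coordinates. This is possible only if their conditional laws of the last coordinate agree almost everywhere. But the conditional means are affine functions that differ by $a$ at the origin. This contradiction completes the proof. ∎

## Appendix G. Proof of Theorem 3.3

The assumptions imply $k_*\to\infty$ and $k_*\le2\log p/\log c_0$.

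For the first assertion, monotonicity allows us to take $k=\lceil(1+\xi)k_*\rceil$. Theorem 3.1 then gives
$$\delta_k\le p^{\,1-(1+\xi)(1-\log C/\log c_0)}+2e^{-n},$$
which tends to zero if $c_0$ is large.

For the second, put $\kappa=\log p/\log(C_3/\varepsilon)$ and $h=\lfloor\kappa\rfloor$. If $c_0$ is large, then $(1-\xi/3)k_*\le\kappa\le k_*$, so eventually $\kappa-k-1\ge\xi k_*/2$. The conditions $h^3\le p$ and $2h\le n$ also hold eventually. For fixed $\zeta$, (F1) gives
$$\log|\mathcal T|\ge\log(C_3/\varepsilon)\sum_{j=k+1}^h(\kappa-j)-O(k_*)\ge\frac{\xi^2\log c_0}{16}\,k_*^2-O(k_*).$$
On the other hand, $\log\{(C^k/\zeta)^{2k}\}\le2k_*^2\log C+O(k_*)$. For large $c_0$, the last term of (F2) therefore tends to zero, and $C^k\le\sqrt p=o(n)$. Thus $\liminf\delta_k\ge1-3\zeta$, and $\zeta$ is arbitrary. ∎
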